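# SEESAW: SAFE EXPLORATION IN TABULAR CMDPS PAYS ONLY FOR INVOLUNTARY COST

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study episode-wise safe learning in finite-horizon tabular constrained Markov decision processes. Given a baseline with slack $\kappa$, the worst-case regret is known to exceed the unconstrained rate $\sqrt{SAH^3K}$ by a factor $1+H/\kappa$. We ask which costs are responsible for this factor. Episode cost splits into a voluntary part, caused by actions that do not minimize cost, and an involuntary martingale part. Let $\sigma$ be the largest standard deviation of the involuntary part under a feasible policy. Let $\Psi$ be a known bound on the cost of abandoning an episode and on the uncertainty in one step's cost. We introduce SEESAW, which balances two policies with comparable Lagrange multipliers on opposite sides of the budget. Without knowing $\sigma$, with high probability it is safe in every episode and has regret $\widetilde O((1+\sigma/\kappa)\sqrt{SAH^3K}+(\Psi/\kappa)SAH^2)$. We prove a matching lower bound. In particular, the slack disappears when costs are known and every state has a free action, or when the optimal safety critic is known. The regret is then $\widetilde O(\sqrt{SAH^3K})$ however tight the budget, even though the dynamics are unknown. With $m$ known resources and a common free action, this bound grows by at most a factor $m^2$.

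## 1 INTRODUCTION

Constrained Markov decision processes (CMDPs) use one formalism for two kinds of limits (Altman, 1999). Some concern accidents, where chance moves the system to a state from which damage cannot be avoided. Others concern spending on fuel, money, or expert advice, where prices are posted and the agent may decline to pay. In both cases a policy's expected cost depends on unknown transitions. A learner that must respect the budget in every episode therefore has to hold part of it in reserve. Our question is whether this reserve is equally expensive in the two cases.

Existing guarantees do not distinguish them. Unconstrained tabular learning has minimax regret $\widetilde\Theta(\min\{HK,\sqrt{SAH^3K}\})$ (Domingues et al., 2021; Zhang et al., 2024). The TRAPEZE paper (Anonymous, 2026) shows that episode-wise safety multiplies the square-root term by $1+H/\kappa$, where $\kappa$ is the slack of a known baseline. For a spending budget $b$ we have $\kappa\le b$, so this guarantee becomes vacuous as $b$ shrinks. However, its hard instances are accident problems: one random transition commits the learner to a costly absorbing state.

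We show that such involuntary cost is the whole source of the multiplier. The reason is a cancellation. If a unit of budget is worth $\lambda$ units of reward, a good policy rarely volunteers to spend much more than $H/\lambda$ in an episode. Its spending can be certified to accuracy about $H/(\lambda\sqrt n)$ from $n$ trajectories. Reserving that much budget forfeits about $H/\sqrt n$ reward, whatever the value of $\lambda$.

Two obstacles separate this calculation from a theorem. First, a policy planned in an inaccurate model may overspend on trajectories too rare to have been observed. Second, the reserve must really be bought at price $\lambda$. Mixing with the baseline buys it at a price as high as $H/\kappa$.

SEESAW meets the first obstacle with a brake that engages when priced spending becomes large. It meets the second with a bisection over prices that runs during deployment. An uncertified policy is always mixed with a certified policy whose price is at most twice as high.

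**Contributions.**

- We bound the regret of episode-wise safe learning by $\widetilde O((1+\sigma/\kappa)\sqrt{SAH^3K}+(\Psi/\kappa)SAH^2)$ (Theorem 5). The choice $\Psi=H$ needs only the information given to TRAPEZE. It recovers that algorithm's rate and improves the leading term whenever $\sigma+\kappa\ll H$.
- We obtain the unconstrained minimax rate, with no dependence on the slack even inside logarithms, for spending budgets and for CMDPs with a known optimal safety critic (Corollary 6). Budget independence extends to several resources (Theorem 7).
- We show that every term of the upper bound is necessary for all $0\le\sigma\le\Psi\le H$ (Theorem 12).

## 2 RELATED WORK

**Episode-wise safe learning.** Liu et al. (2021), Bura et al. (2022), Yu et al. (2025), and Anonymous (2026) obtain successively sharper tabular bounds, all proportional to $1/\kappa$. Zuo & Stradi (2026) allow adversarial losses and replace $\kappa$ in the leading term by the Slater margin $\zeta$. For a spending budget both margins equal $b$. Genalti et al. (2025) give bandit bounds that adapt to the loss sequence and retain the inverse margin.

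**Resources, critics, and fallbacks.** Brantley et al. (2020) study knapsack constraints with a null action, where the budget is shared across episodes. Switching to a fallback within an episode appears in Wagener et al. (2021) and Wendl et al. (2026). Replacing a cost by its advantage is potential-based shaping (Ng et al., 1999). Variance-dependent regret for unconstrained MDPs was established by Zanette & Brunskill (2019). Our parameter $\sigma$ differs from the standard deviation of episode cost, and can vanish when the latter is arbitrarily larger than the budget.

**Techniques.** We take monotone bonuses from Zhang et al. (2021), and doubling blocks and profiles from Zhang et al. (2024). From Anonymous (2026) we take planning over a multiplier grid in a frozen model, certification from whole trajectories, and the architecture of the hard instances. Kitamura et al. (2025) and Zhou (2026) bisect over multipliers offline, using estimated values. Our bisection is driven by deployed trajectories and must itself be safe. The extension to several resources uses the center-of-gravity method (Newman, 1965).

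Table 1: Leading regret terms under episode-wise safety, without logarithms. The last column assumes known costs and a free action in every state.

| Work | General CMDP | Spending budget $b$ |
|---|---|---|
| Yu et al. (2025) | $\kappa^{-1}H^{5/2}S\sqrt{AK}$ | $b^{-1}H^{5/2}S\sqrt{AK}$ |
| Zuo & Stradi (2026) | $\zeta^{-1}H^3S\sqrt{AK}$ | $b^{-1}H^3S\sqrt{AK}$ |
| Anonymous (2026) | $(1+H/\kappa)\sqrt{SAH^3K}$ | $(1+H/b)\sqrt{SAH^3K}$ |
| This work (upper and lower) | $(1+\sigma/\kappa)\sqrt{SAH^3K}$ | $\sqrt{SAH^3K}$ |

## 3 PROBLEM FORMULATION

The CMDP has $S$ states, $A$ actions, horizon $H$, a known initial distribution $p$, and budget $b>0$. A visit to the cell $x=(s,a,h)$ returns a fresh triple $(S',R,C)$ with $R\in[0,1]$ and $C\ge0$. Its law is unknown, and its coordinates may be dependent. We write $\mathbb E_x$ and $\operatorname{Var}_x$ for moments under this law, $r(x)$ and $c(x)$ for the mean signals, and $P_xf=\mathbb E_xf(S')$. Along a trajectory, $x_h=(S_h,A_h,h)$.

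Policies may be randomized and history dependent. Let $V_r^\pi$ and $V_c^\pi$ be the expected episode reward and cost. A policy is *feasible* if $V_c^\pi\le b$, and $V^\star$ is the largest feasible reward. Before episode $k$, the learner uses its history $\mathcal H_{k-1}$ to choose a policy $\mu_k$, which may be an episode-level mixture. A run is *safe* if $\mu_1,\dots,\mu_K$ are all feasible. Its regret is
$$\mathrm{Regret}(K)=\sum_{k=1}^K\big(V^\star-V_r^{\mu_k}\big).$$

**Assumption 1 (Baseline).** *The learner knows a policy $\pi_0$ and $\kappa\in(0,b]$ with $V_c^{\pi_0}\le b-\kappa$.*

**Assumption 2 (Brake).** *The learner knows $\Psi\ge0$, a Markov policy $\pi_\perp$, and numbers $c^-(x)\ge0$ with two properties. The expected cost-to-go of $\pi_\perp$ is at most $\Psi$ from every state and stage. At every cell, $C\in[c^-(x),c^-(x)+\Psi]$ almost surely.*

For costs in $[0,1]$, Assumption 2 holds automatically with $\Psi=H$, $c^-=0$, and any $\pi_\perp$.

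Let $\Phi_h(s)\in[0,\Psi]$ be the minimal expected cost-to-go, with $\Phi_{H+1}=0$. The *optimal safety critic* is $Q^{\min}(x)=c(x)+P_x\Phi_{h+1}$, and the *voluntary cost* is $g(x)=Q^{\min}(x)-\Phi_h(s)\ge0$. Telescoping gives
$$\sum_hC_h=p\Phi_1+\sum_hg(x_h)+\Xi,\tag{1}$$
where
$$\Xi=\Phi_1(S_1)-p\Phi_1+\sum_h\big(C_h+\Phi_{h+1}(S_{h+1})-Q^{\min}(x_h)\big)$$
is a sum of martingale differences under every policy.

**Definition 3 (Involuntary variance).** Put
$$\sigma^2(\pi)=\mathbb E_\pi\Xi^2=\operatorname{Var}_p(\Phi_1)+\mathbb E_\pi\sum_h\operatorname{Var}_{x_h}\big(C+\Phi_{h+1}(S')\big),$$
and let $\sigma^2$ be its supremum over feasible policies.

The learner is not given $\sigma$. Appendix A proves the following bound.

**Lemma 4.** *Under Assumption 2, $\sigma^2\le6\Psi b$.*

## 4 SEESAW: PLANNING, BRAKING, AND BALANCING

### 4.1 OVERVIEW AND PARAMETERS

SEESAW works in segments, during each of which its model is frozen. Every price on a grid defines one policy, called an *arm*. The learner bisects over arms using their observed costs and deploys a mixture of at most two arms in each episode.

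If $b-\kappa>\Psi$, we first replace $(\pi_0,\kappa)$ by $(\pi_\perp,b-\Psi)$. This only increases $\kappa$, so we may assume $b\le\Psi+\kappa$. Set
$$d=SAH,\quad \ell=\lceil\log_2(2K)\rceil,\quad N=2^\ell,\quad B=H(1+2\Psi/\kappa),\quad B'=5\ell B.$$
The prices are $\lambda_j=jH/(\kappa N)$ for $0\le j\le N$, and $\Lambda=\{\lambda_1,\dots,\lambda_{N-1}\}$. Then
$$H+2\lambda_j\Psi\le B,\qquad \lambda_1b\le B/N.\tag{2}$$

Let $\iota=c_0\log(2dK|\Lambda|/\delta)$ for a sufficiently large universal $c_0$. For a list $y=(y_1,\dots,y_n)$ with mean $\bar y$ and $\mathrm{sd}(y)^2=n^{-1}\sum_i(y_i-\bar y)^2$, define
$$\mathrm{rad}_\beta(y)=\max\big\{3\,\mathrm{sd}(y)\sqrt{\iota/n},\ 9\beta\iota/n\big\}.$$

The recorded observations of each cell are divided into consecutive blocks of sizes $1,2,4,\dots$. The model uses each cell's latest completed block. A new segment starts after any episode that completes a block. There are at most $d\ell$ blocks and $M=d\ell+1$ segments. A cell is visited at most once per episode, so a block of size $n$ serves at most $2n$ recorded visits.

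### 4.2 PLANNING AT A FIXED PRICE

Fix $\lambda\in\Lambda$ and write $X(f)=R-\lambda C+f(S')$. An action is *admissible* if $\lambda c^-(x)\le H+\lambda\Psi$. By (2), admissible actions have $\lambda C\le B$.

Start from $\overline V_{h+1}=0$ at $h=H$. Let $y$ list the values of $X(\overline V_{h+1})$ over the current block of $x=(s,a,h)$, and set
$$\overline Q(x)=\min\{H-h+1,\ \bar y+\mathrm{rad}_B(y)\},\qquad \overline V_h(s)=\max\Big\{-\lambda\Psi,\max_{a\text{ admissible}}\overline Q(s,a,h)\Big\}.$$
A cell without a block has $\overline Q(x)=H-h+1$. The *greedy* action maximizes $\overline Q$ over admissible actions, with fixed tie-breaking.

### 4.3 THE BRAKE

The arm $\pi_\lambda$ acts greedily through step
$$\tau=H\wedge\min\Big\{h:\lambda\sum_{i\le h}C_i\ge3\ell B\Big\}$$
and follows $\pi_\perp$ afterward. Only steps $h\le\tau$ are recorded. Define
$$G=\sum_{h\le\tau}R_h,\qquad Y=\sum_{h\le\tau}C_h+\Psi\mathbf 1\{\tau<H\}.$$
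By construction,
$$V_r^{\pi_\lambda}\ge\mathbb EG,\qquad V_c^{\pi_\lambda}\le\mathbb EY,\qquad 0\le\lambda Y\le B'.\tag{3}$$
Arm $j$ is $\pi_{\lambda_j}$ for $1\le j<N$. Arm $N$ is the baseline, whose steps are not recorded.

### 4.4 CERTIFICATION AND SAFE BISECTION

Each arm $j<N$ has a certificate $[L_j,U_j]$ for $\mathbb EY$, which starts every segment at $[0,B'/\lambda_j]$. After the arm is executed, let $y$ list its values of $\lambda_jY$ in this segment, and update
$$L_j\leftarrow L_j\vee\frac{\bar y-\mathrm{rad}_{B'}(y)}{\lambda_j},\qquad U_j\leftarrow U_j\wedge\frac{\bar y+\mathrm{rad}_{B'}(y)}{\lambda_j}.\tag{4}$$
The baseline has $L_N=U_N=b-\kappa$.

**Algorithm 1: SEESAW.** At the start of each segment, freeze the model, reset the certificates, and set $(\mathrm{lo},\mathrm{hi})=(0,N)$. In each episode:

1. While $\mathrm{hi}-\mathrm{lo}\ge2$, let $j=(\mathrm{lo}+\mathrm{hi})/2$. If $U_j\le b$, set $\mathrm{hi}=j$. Otherwise, if $L_j>b$, set $\mathrm{lo}=j$. If neither holds, leave the loop.
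2. If $\mathrm{hi}-\mathrm{lo}=1$, set $j=\mathrm{lo}$.
3. If $j\ge1$ and $U_j>b$, set $\alpha=(b-U_{\mathrm{hi}})/(U_j-U_{\mathrm{hi}})$. Otherwise set $\alpha=0$.
4. Execute arm $j$ with probability $\alpha$ and arm $\mathrm{hi}$ otherwise. Unless the executed arm is the baseline, record its steps and apply (4).

A segment examines at most $\ell$ midpoints, so it requires at most $\ell$ dynamic programs.

## 5 ANALYSIS AND UPPER BOUNDS

### 5.1 MAIN GUARANTEES

**Theorem 5 (Regret governed by involuntary cost).** *Under Assumptions 1 and 2, for all $K\ge1$ and $\delta\in(0,1)$, with probability at least $1-\delta$ the run of SEESAW is safe and*
$$\mathrm{Regret}(K)\le\widetilde O\Big[\Big(1+\frac\sigma\kappa\Big)\sqrt{SAH^3K}+\frac\Psi\kappa SAH^2\Big].$$
*The hidden factor is polynomial in $\log(2SAHK/\delta)$ and depends on nothing else.*

By Lemma 4 and the normalization $b\le\Psi+\kappa$, one may replace $\sigma$ by $\min\{\sigma,\Psi\}$. Taking $\Psi=H$ therefore recovers the TRAPEZE bound.

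**Corollary 6 (Slack-free safety).** *Safety and regret $\widetilde O(\sqrt{SAH^3K})$ are attainable with probability $1-\delta$ in each of the following cases:*

*(a) costs are known, deterministic, and nonnegative, every state has a zero-cost action at every stage, and $b>0$;*

*(b) the CMDP is arbitrary, $Q^{\min}$ is known, and $b>p\Phi_1$.*

*Proof.* In (a), the zero-cost policy serves as baseline and brake, with $\kappa=b$ and $\Psi=\sigma=0$. In (b), equation (1) gives $V_c^\pi=p\Phi_1+V_g^\pi$. Apply (a) to the known cost $g$ and budget $b-p\Phi_1$. □

**Theorem 7 (Several resources).** *Suppose there are $m$ known, deterministic, nonnegative costs with positive budgets, and every state has at every stage an action that is free for all of them. There is a learner that, with probability at least $1-\delta$, satisfies all constraints in every episode and has regret $\widetilde O(m^2\sqrt{SAH^3K})$. The hidden factor is polynomial in $\log(2mSAHK/\delta)$.*

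Appendix F proves Theorem 7. The rest of this section gives the estimates behind Theorem 5. We write $\lesssim$ for inequality up to a universal constant and $\preceq$ for inequality up to the logarithmic factors above.

### 5.2 OPTIMISM AND BRAKED POLICIES

For a fixed price, let $V_h^*$ and $Q^*$ be the unconstrained optimal values for the signal $R-\lambda C$.

**Lemma 8 (Optimism).** *With probability at least $1-\delta/4$, in every segment and for every $\lambda\in\Lambda$, the greedy cell $x$ at each $(s,h)$ satisfies $\overline V_h(s)=\overline Q(x)\ge V_h^*(s)$.*

At a greedy cell, define the *surplus* $e(x)=[\overline V_h(s)-\mathbb E_xX(\overline V_{h+1})]_+$ and the variance $\varsigma^2(x)=\operatorname{Var}_xX(\overline V_{h+1})$. These always satisfy $e(x)\le2B$ and $\varsigma^2(x)\le B^2$. With the model fixed and expectations over one execution of $\pi_\lambda$, put
$$t=\frac BN+\mathbb E\sum_{h\le\tau}e(x_h),\qquad v=\mathbb E\sum_{h\le\tau}\varsigma^2(x_h),$$
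$$z=p\overline V_1-\mathbb E(G-\lambda Y),\qquad u=\operatorname{Var}(\lambda Y).$$

**Lemma 9 (Braking and variance).** *On the event of Lemma 8, every arm $\pi_\lambda$ satisfies*
$$\mathbb P(\tau<H)\le t/B,\qquad 0\le z\le2t,\qquad v+u\lesssim H^2+\lambda^2\sigma^2(\pi_\lambda)+\ell Bt.$$

Thus braking is paid for by the surplus, and the price multiplies only the involuntary variance. Appendix B proves both lemmas.

### 5.3 SUMMING THE SURPLUS

Let $\widehat T$ and $\widehat V$ be the sums of $e(x)$ and $\varsigma^2(x)$ over all recorded visits. Each term uses the model and price of its own episode.

**Lemma 10 (Profile bound).** *For any adaptive choice of arms, with probability at least $1-\delta/4$, the conclusion of Lemma 8 implies*
$$\widehat T\lesssim\sqrt{d\ell\iota\,\widehat V}+Bd\ell\iota.$$

The proof in Appendix C gives each block a random confidence level and bounds the sum of these levels.

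### 5.4 THE BALANCE INEQUALITY

Let $w_j=\lambda_j[U_j-L_j]_+$ be the priced width of arm $j$ before an episode. For the baseline, set $t=v=z=u=w=0$.

**Lemma 11 (Balance).** *Suppose the conclusion of Lemma 8 holds and all certificates contain their targets. Then $\mu_k$ is feasible and, with $I_k$ denoting the executed arm,*
$$V^\star-V_r^{\mu_k}\le\mathbb E\big[z_{I_k}+2w_{I_k}\mid\mathcal H_{k-1}\big]+B/N.$$

Moving budget between the two arms loses only their price difference. During bisection, this difference is at most the tested arm's price, and the amount moved is at most its share of the uncertainty. After bisection, the difference is one grid step.

*Proof sketch of Theorem 5.* Lemma 11 gives safety, so each deployed mixture has involuntary variance at most $\sigma^2$. Lemmas 9 and 10 then give a self-bounding inequality for the total surplus. Only $M\ell\preceq d$ arms are ever certified, so the widths sum to the same order. Appendix D gives the full argument. □

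## 6 MATCHING LOWER BOUND

Let $\mathfrak M(\sigma_0,\Psi,\kappa)$ consist of the CMDPs with costs in $[0,1]$ and $\sigma\le\sigma_0$, together with side information satisfying Assumptions 1 and 2 with parameters $\kappa$ and $\Psi$.

**Theorem 12 (All three terms are necessary).** *Let $S,H\ge8$, $A\ge2$, $K\ge1$, $0<\kappa<H$, and $0\le\sigma_0\le\Psi\le H$. Suppose a learner is safe with probability at least $0.9$ on every member of $\mathfrak M(\sigma_0,\Psi,\kappa)$. Then on some member, with probability at least $0.3$,*
$$\mathrm{Regret}(K)\gtrsim\min\Big\{HK,\ \Big(1+\frac{\sigma_0}\kappa\Big)\sqrt{SAH^3K}+\frac\Psi\kappa SAH^2\Big\}.$$

*Proof sketch.* The square-root terms follow from the instances of Anonymous (2026) after rescaling costs. For the last term, we hide one harmless action per context among deterministic traps. These instances have $\sigma=0$, but a safe learner can afford a trap only once in about $\Psi/\kappa$ episodes. See Appendix E. □

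Regret never exceeds $HK$, so Theorems 5 and 12 match up to logarithms for every $K$. Appendix E also shows that Corollary 6(b) fails if the optimal critic is replaced by the baseline's own critic.

## 7 CONCLUSION

The multiplicative price of episode-wise safety is $1+\sigma/\kappa$, and the cost of braking adds a term independent of $K$. Voluntary spending contributes to neither. The slack-free results require exact costs or an exact critic. Approximate critics, the optimal dependence on $m$, and an algorithm that is efficient for large $m$ remain open.

## A CONCENTRATION AND VARIANCE TOOLS

**Lemma 13 (Sample radius).** *Let $y_1,\dots,y_n$ be i.i.d. with mean $\mu$ and standard deviation $s$, in an interval $\mathcal I$ of length at most $\beta$.*

*(a) With probability at least $1-3e^{-\iota}$, $|\bar y-\mu|\le\mathrm{rad}_\beta(y)$.*

*(b) For each $\eta\ge0$, with probability at least $1-2e^{-\eta}$,*
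$$[\bar y-\mu]_++\mathrm{rad}_\beta(y)\le5s\sqrt{(\eta+\iota)/n}+11\beta(\eta+\iota)/n.\tag{5}$$

*(c) The map $y\mapsto\bar y+\mathrm{rad}_\beta(y)$ is coordinatewise nondecreasing on $\mathcal I^n$.*

*Proof.* Theorem 1 of Audibert et al. (2009) gives $|\bar y-\mu|\le\mathrm{sd}(y)\sqrt{2\iota/n}+3\beta\iota/n$ with probability at least $1-3e^{-\iota}$. A maximum of two numbers dominates their average, which proves (a).

Apply Bernstein's inequality (Boucheron et al., 2013, Theorem 2.10) to $y_i-\mu$ and to $(y_i-\mu)^2$. Each of the bounds
$$\bar y-\mu\le s\sqrt{2\eta/n}+\frac{\beta\eta}{3n},\qquad \frac1n\sum_i(y_i-\mu)^2\le s^2+\beta s\sqrt{2\eta/n}+\frac{\beta^2\eta}{3n}$$
fails with probability at most $e^{-\eta}$. The second implies $\mathrm{sd}(y)\le s+\beta\sqrt{\eta/n}$. Substitution proves (b).

For (c), put $a=3\sqrt{\iota/n}$, so that the radius is $\max\{a\,\mathrm{sd}(y),a^2\beta\}$. The map is continuous and piecewise smooth along coordinate lines. Its $i$th derivative is $1/n$ where $\mathrm{sd}(y)<a\beta$. Where $\mathrm{sd}(y)>a\beta$, it is $n^{-1}(1+a(y_i-\bar y)/\mathrm{sd}(y))\ge0$. □

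**Lemma 14 (Realized and conditional sums).** *Let $\xi_k\in[0,\beta]$ be adapted, and write $\mathbb E_k=\mathbb E[\cdot\mid\mathcal H_{k-1}]$. With probability at least $1-2e^{-\iota}$, each of $\sum_{k\le K}\xi_k$ and $\sum_{k\le K}\mathbb E_k\xi_k$ is at most twice the other plus $2\beta\iota$.*

*Proof.* On $[0,1]$, $e^a\le1+2a$ and $e^{-a}\le1-a/2$. Hence the exponentials of $\sum_k(\xi_k-2\mathbb E_k\xi_k)/\beta$ and $\sum_k(\mathbb E_k\xi_k/2-\xi_k)/\beta$ have mean at most one. Apply Markov's inequality. □

**Lemma 15 (Stopped total variance).** *Let $\tau\le H$ be such that $\{h\le\tau\}$ is determined before the outcome of step $h$. Let $f_h$ take values in $[0,\beta]$, with $f_{H+1}=0$. Suppose $f_h(S_h)\le a_h+P_{x_h}f_{h+1}$ for $h\le\tau$, where $a_h\ge0$. Then*
$$\operatorname{Var}_p(f_1)+\mathbb E\sum_{h\le\tau}\operatorname{Var}_{x_h}f_{h+1}(S')\le2\beta\,\mathbb E\sum_{h\le\tau}a_h+\beta^2\,\mathbb P(\tau<H).$$

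*Proof.* The expected sum of variances equals
$$\mathbb Ef_{\tau+1}(S_{\tau+1})^2-\mathbb Ef_1(S_1)^2+\mathbb E\sum_{h\le\tau}\big[f_h(S_h)^2-(P_{x_h}f_{h+1})^2\big].$$
The first term is at most $\beta^2\mathbb P(\tau<H)$, each bracket is at most $2\beta a_h$, and $\operatorname{Var}_p(f_1)\le\mathbb Ef_1(S_1)^2$. □

*Proof of Lemma 4.* Let $\pi$ be feasible. Lemma 15 with $f=\Phi$, $a_h=c(x_h)$, and $\tau=H$ bounds the initial and transition variances of $\Phi$ by $2\Psi b$ in total. Also $\operatorname{Var}_xC\le\mathbb E_x(C-c^-(x))^2\le\Psi c(x)$, and these terms have expected sum at most $\Psi b$. Now use $\operatorname{Var}(C+\Phi)\le2\operatorname{Var}C+2\operatorname{Var}\Phi$. □

## B PROOFS OF OPTIMISM AND THE BRAKING LEMMA

Give each cell an independent tape of i.i.d. triples, read in order by its recorded visits. Unrecorded visits use separate randomness. Whether a visit is recorded is decided before its outcome, so this construction preserves the law of the run.

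*Proof of Lemma 8.* The brake shows that $V_h^*\in[-\lambda\Psi,H-h+1]$. An inadmissible action has $Q^*(x)\le H-\lambda c(x)<-\lambda\Psi$, so every optimal action is admissible.

For $f$ with values in $[-\lambda\Psi,H-h]$, the variable $X(f)$ at cell $x$ lies in the fixed interval $-\lambda c^-(x)+[-2\lambda\Psi,H]$, of length at most $B$. Apply Lemma 13(a) to $X(V^*_{h+1})$ for every block and price, and take a union bound.

On the resulting event, suppose $\overline V_{h+1}\ge V^*_{h+1}$. Lemma 13(c) gives $\overline Q(x)\ge Q^*(x)$ at stage $h$. The greedy value is therefore at least $V_h^*(s)\ge-\lambda\Psi$, and it equals $\overline V_h(s)$. Backward induction completes the proof. □

*Proof of Lemma 9.* For $h\le\tau$, the definition of the surplus gives
$$\overline V_h(S_h)\le e(x_h)+\mathbb E_{x_h}\big[R-\lambda C+\overline V_{h+1}(S')\big].\tag{6}$$

**Braking probability.** Put $\tau_0=0$. For $1\le i\le\ell$, let $\tau_i$ be the first step at which priced cumulative cost reaches $3iB$, or $\infty$ if there is none. Let $a_i=\mathbb P(\tau_i<\infty)$. For $i<\ell$, consider the stretch $\tau_i<h\le\tau_{i+1}\wedge H$, and let $t_i$ be its expected total surplus. The stretches are disjoint, predictable, and contained in $\{h\le\tau\}$.

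Sum (6) over one stretch. Its rewards plus its final value are at most $H$, and its initial value is at least $-\lambda\Psi$. Its expected priced cost is therefore at most $Ba_i+t_i$. Each step has priced cost at most $B$, so on $\{\tau_{i+1}<\infty\}$ the stretch costs at least $2B$. Hence $a_{i+1}\le a_i/2+t_i/(2B)$, and
$$\mathbb P(\tau<H)\le a_\ell\le2^{-\ell}+\sum_i\frac{t_i}{2B}\le\frac tB.$$

**Lagrangian error.** Summing (6) over all $h\le\tau$ gives
$$z\le\mathbb E\sum_{h\le\tau}e(x_h)+\mathbb E\big[(\overline V_{\tau+1}(S_{\tau+1})+\lambda\Psi)\mathbf 1\{\tau<H\}\big]\le2t.$$
Let $\gamma_h=V_h^*(S_h)-Q^*(x_h)\ge0$, and define
$$D=\sum_{h\le\tau}\gamma_h+\big(V^*_{\tau+1}(S_{\tau+1})+\lambda\Psi\big)\mathbf 1\{\tau<H\}\ge0,$$
$$\mathcal M=\sum_{h\le\tau}\big(R_h-\lambda C_h+V^*_{h+1}(S_{h+1})-Q^*(x_h)\big).$$
The second expression is a sum of martingale differences. Telescoping yields the pathwise identity
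$$\lambda Y=G-V_1^*(S_1)-\mathcal M+D.\tag{7}$$
Taking expectations and using optimism gives $0\le\mathbb ED\le z$.

**Transition variance.** Put $W=V^*+\lambda\Phi$ and $\Delta=\overline V-V^*$. Every policy has reward at most $H$ and cost-to-go at least $\Phi$. A cost-minimizing policy has nonnegative reward. Thus $W\in[0,H]$. Optimism gives $\Delta\in[0,B]$. For $h\le\tau$,
$$W_h(S_h)=\gamma_h+r(x_h)-\lambda g(x_h)+P_{x_h}W_{h+1}\le1+\gamma_h+P_{x_h}W_{h+1},$$
$$\Delta_h(S_h)\le e(x_h)+P_{x_h}\Delta_{h+1}.$$
The voluntary cost drops out here because of its sign. Lemma 15 bounds the expected variance sums of $W$ and $\Delta$ by $3H^2+2Hz$ and $3Bt$, respectively.

Now decompose
$$X(V^*_{h+1})=R-\lambda\big(C+\Phi_{h+1}(S')\big)+W_{h+1}(S'),\qquad X(\overline V_{h+1})=X(V^*_{h+1})+\Delta_{h+1}(S').$$
The variance of a sum of four terms is at most four times the sum of their variances. Therefore
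$$\mathbb E\mathcal M^2+v\lesssim H^2+\lambda^2\sigma^2(\pi_\lambda)+Bt.\tag{8}$$

**Certificate variance.** Let $\xi=\lambda Y-\lambda p\Phi_1$, so that $|\xi|\le B'$. By (7), $\xi=\xi_0+D$, where
$$\xi_0=G-W_1(S_1)+\lambda\big(\Phi_1(S_1)-p\Phi_1\big)-\mathcal M.$$
Then $\xi^2=\xi\xi_0+\xi D\le\xi^2/2+\xi_0^2/2+B'D$. It follows that $u\le\mathbb E\xi^2\le\mathbb E\xi_0^2+2B'z$. Finally,
$$\mathbb E\xi_0^2\le3\big(H^2+\lambda^2\operatorname{Var}_p(\Phi_1)+\mathbb E\mathcal M^2\big),$$
and (8) completes the proof. □

## C PROOF OF THE PROFILE BOUND

*Proof of Lemma 10.* A *profile* $\omega$ assigns to each of the $d\ell$ blocks an installation segment in $\{2,\dots,M,\infty\}$. There are $M^{d\ell}$ profiles. In segment $i$, the model prescribed by $\omega$ uses at each cell the largest block assigned a value at most $i$. The models of the actual run are prescribed by one of these profiles.

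Fix a deterministic $\omega$ and a block $q$ of size $n_q$ at stage $h$. Consider the at most $M|\Lambda|$ functions $\overline V_{h+1}$ obtained from its prescribed models at all prices. They depend only on tapes of later stages. Let $Z_q$ be the least $\eta\ge0$ for which (5), with $\beta=B$, holds on block $q$ for $X(\overline V_{h+1})$ and all these functions.

Reveal the blocks in decreasing order of stage. Put $a=2M|\Lambda|$. Conditionally on the blocks revealed before $q$, Lemma 13(b) gives $\mathbb P(Z_q>\eta)\le ae^{-\eta}$. The conditional mean of $e^{Z_q/2}$ is thus at most $1+a$, and
$$\mathbb E\exp\Big(\frac12\sum_qZ_q\Big)\le(1+a)^{d\ell}.$$
Markov's inequality and a union bound give $\sum_qZ_q\lesssim d\ell\iota$ simultaneously for all profiles, with probability at least $1-\delta/4$. We may now substitute the realized profile.

Under the conclusion of Lemma 8, a recorded visit served by block $q$ has
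$$e(x)\le5\varsigma(x)\sqrt{(Z_q+\iota)/n_q}+11B(Z_q+\iota)/n_q.$$
The block serves at most $2n_q$ visits. Hence $(Z_q+\iota)/n_q$ sums over visits to at most $2\sum_q(Z_q+\iota)\lesssim d\ell\iota$. Cauchy–Schwarz gives the claimed bound for these visits. At most $d$ recorded visits have no block, and each contributes at most $2B$. □

## D CERTIFICATION AND REGRET ANALYSIS

*Proof of Lemma 11.* Upper certificates never increase within a segment, so $U_{\mathrm{hi}}\le b$ at all times. The choice of $\alpha$ and (3) then make $\mu_k$ feasible.

For an arm $i<N$, weak duality and optimism give $V^\star\le p\overline V_1+\lambda_ib$. By (3), its reward gap is at most $z_i+\lambda_i(b-\mathbb EY)$, and therefore at most
$$z_i+w_i+\lambda_i(b-U_i).\tag{9}$$
The bound also holds for the baseline, since $\lambda_N(b-U_N)=H$. It remains to average the last term of (9).

If $j=0$, only arm $1$ is played, and this term is at most $\lambda_1b\le B/N$ by (2).

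Otherwise $U_j>b$, either because $j$ is an undecided midpoint or because $U_j\ge L_j>b$. Put
$$\theta=\alpha(U_j-b)=(1-\alpha)(b-U_{\mathrm{hi}}).$$
The average equals $(\lambda_{\mathrm{hi}}-\lambda_j)\theta$. For an undecided midpoint, $\lambda_{\mathrm{hi}}-\lambda_j\le\lambda_j$ and $L_j\le b$, so the average is at most $\alpha w_j$. For $j=\mathrm{lo}=\mathrm{hi}-1$, it equals $\lambda_1\theta\le\lambda_1b\le B/N$. □

*Proof of Theorem 5.* Let $t_k,v_k,z_k,u_k,w_k$ now denote the quantities of the arm executed in episode $k$.

**Good event.** Conditionally on the history at the start of a segment, each arm is a fixed policy. Its successive values of $\lambda Y$ form an initial part of an i.i.d. sequence. Apply Lemma 13(a), and Lemma 13(b) with $\eta=\iota$, to every segment, arm, and sample size $n\le K$. With probability at least $1-\delta/4$, all certificates are valid, and after $n\ge1$ executions an arm has
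$$w\lesssim\sqrt{u\iota/n}+B'\iota/n.\tag{10}$$

Apply Lemma 14 to four sequences: the episode totals of $e$, the episode totals of $\varsigma^2$, $u_k$, and $w_k$. They are bounded by $2HB$, $HB^2$, $B'^2$, and $B'$, respectively. Intersect all these events with those of Lemmas 8 and 10. The intersection has probability at least $1-\delta$, and on it the run is safe by Lemma 11.

**Surplus.** Put $\mathcal T=\sum_k\mathbb E_kt_k$ and $\mathcal V=KH^2(1+\sigma^2/\kappa^2)$. The map $\pi\mapsto\sigma^2(\pi)$ is nonnegative and affine under episode-level mixing. Each $\mu_k$ is feasible, and all prices are at most $H/\kappa$. Lemma 9 therefore gives
$$\sum_k\mathbb E_k(v_k+u_k)\preceq\mathcal V+B\mathcal T.\tag{11}$$
Lemma 14 gives $\mathcal T\preceq\widehat T+HB$ and $\widehat V\preceq\mathcal V+B\mathcal T+HB^2$. Since $H\le d$, Lemma 10 yields
$$\mathcal T\preceq\sqrt{d(\mathcal V+B\mathcal T)}+dB.$$
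Solving this inequality gives $\mathcal T\preceq\sqrt{d\mathcal V}+dB$.

**Widths.** At most $M\ell$ pairs of a segment and a non-baseline arm are executed. The first execution of each pair contributes at most $B'$. Over all later executions, the factors $1/n$ in (10) sum to at most $M\ell(1+\log K)$. Cauchy–Schwarz gives $\sum_kw_k\preceq\sqrt{d\sum_ku_k}+dB$. By Lemma 14 and (11),
$$\sum_k\mathbb E_kw_k\preceq\sqrt{d(\mathcal V+B\mathcal T)}+dB\preceq\sqrt{d\mathcal V}+dB.$$

**Assembly.** Lemmas 9 and 11 now give
$$\mathrm{Regret}(K)\le2\mathcal T+2\sum_k\mathbb E_kw_k+B\preceq\Big(1+\frac\sigma\kappa\Big)\sqrt{SAH^3K}+\Big(1+\frac\Psi\kappa\Big)SAH^2.$$
Regret is also at most $HK$, and $\min\{HK,SAH^2\}\le\sqrt{SAH^3K}$. This absorbs the term $SAH^2$. □

## E PROOF OF THE LOWER BOUND

It suffices to prove each of the three terms separately, capped at $HK$, and then choose the family that gives the largest.

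### E.1 THE SQUARE-ROOT TERMS

We use two results of Anonymous (2026), both for $S,H\ge8$ and $A\ge2$.

- Its Appendix E.2 shows that every learner has, on some zero-cost instance, regret $\gtrsim\min\{HK,\sqrt{SAH^3K}\}$ with probability at least $0.3$.
- Its Theorem 9 fixes $\kappa'\in(0,H)$ and considers instances with costs in $[0,1]$, budget in $(0,H)$, and a known baseline of slack $\kappa'$. A learner that is safe with probability at least $0.9$ on all of them has, on one of them, regret $\gtrsim\min\{HK,(1+H/\kappa')\sqrt{SAH^3K}\}$ with probability at least $0.3$.

Zero-cost instances with $b=\kappa$ belong to our class. This gives the first term, and also the second when $\sigma_0\le3\kappa$.

If $\sigma_0>3\kappa$, put $a=\sigma_0/(3H)$ and $\kappa'=\kappa/a<H$. Multiply the costs and budget of any instance in the second result by $a$. Its slack becomes $\kappa$, and Assumption 2 holds with $c^-=0$, any brake, and parameter $aH\le\Psi$. Lemma 4 gives $\sigma^2\le6a^2H^2\le\sigma_0^2$. Our learner, run on the scaled costs, is therefore safe on all the original instances. Since $H/\kappa'=\sigma_0/(3\kappa)$, the second term follows.

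### E.2 THE BRAKING TERM

Assume $\Psi>0$. Let $S_0=S-4$, $n=\lfloor(H-2)/3\rfloor$, $J=n(A-1)+1$, and $T=H-n-1$. Then $J\ge3$, $S_0J\ge SAH/24$, and $T\ge H/2$.

**Instances.** The states are a root, $S_0$ contexts, and absorbing null, good, and bad states. At the root, action $a_0$ leads to the null state, and every other action leads to a uniformly random context. In a context, $a_0$ waits at stages $2,\dots,n$. Every other action at these stages, and every action at stage $n+1$, is a *probe*. Each context thus has $J$ probes.

In context $s$, probe $\theta_s$ leads to the good state and all other probes lead to the bad state. During the last $T$ stages, the good state pays reward one per step and the bad state costs $\Psi/H$ per step. All other signals are zero, and unspecified transitions are self-loops. Set $b=\kappa$ and $c^-=c$. Always playing $a_0$ serves as baseline and brake.

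The only random transition enters a context at stage two, where $\Phi=0$. Hence $\sigma=0$. The optimal reward is $T$, and a feasible policy reaches the bad state with probability at most $2\kappa/\Psi$.

**Few failures are affordable.** Put $f=S_0J/300$ and $K_0=\min\{K,\lfloor f\Psi/(20\kappa)\rfloor\}$. If $K_0=0$, then $(\Psi/\kappa)SAH^2\lesssim H$, and the first term already covers the claim.

Let $F_k$ count failed probes in the first $k$ episodes. The expected number of episodes $k\le K_0$ in which $\mu_k$ is feasible and a probe fails is at most $f/10$. By Markov's inequality and safety, $\mathbb P_\theta(F_{K_0}\le f)\ge0.8$ for every $\theta$.

**Few failures reveal few contexts.** Draw $\theta$ uniformly from $[J]^{S_0}$. The observed history then has the following equivalent description. Draw independent uniform ranks $\rho_s\in[J]$, and declare the $\rho_s$th distinct probe tried in context $s$ to be the successful one. Also draw a uniform context for every episode, whether or not it is entered.

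If $F_{k-1}\le f$, at most $20f/J=S_0/15$ contexts have seen at least $J/20$ failures. Success in any other context requires $\rho_s\le\lceil J/20\rceil$. The context of episode $k$ is independent of the ranks and the past, so
$$\mathbb P(\text{episode }k\text{ succeeds},\ F_{k-1}\le f)\le\frac1{15}+\frac{\lceil J/20\rceil}J\le0.4.$$

Let $p_k$ be the success probability of $\mu_k$ under $\theta$. By Markov's inequality, $\sum_{k\le K_0}p_k\mathbf 1\{F_{k-1}\le f\}\le0.8K_0$ with probability at least $1/2$. With probability at least $0.3$, this event and $\{F_{K_0}\le f\}$ both occur. The same is then true under some fixed $\theta$. On their intersection,
$$\mathrm{Regret}(K)=T\sum_{k\le K}(1-p_k)\ge\frac{HK_0}{10}\gtrsim\min\Big\{HK,\frac\Psi\kappa SAH^2\Big\}.$$
This completes the proof of Theorem 12. □

### E.3 THE BASELINE'S CRITIC DOES NOT SUFFICE

Take the small-slack instances in Appendix E.1 of Anonymous (2026), which cover $\kappa\le H/4$. Raise the cost of $a_0$ in the good state to that of the bad state, and let the baseline always play $a_0$. Its cost Q-function is then identical across the family, so revealing it gives no information.

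The optimal policy is unchanged, provided it avoids $a_0$ in the good state. Other policies only become more costly, so the feasibility inequality (71) of that paper still holds. The instances differ in the same transitions as before, so its information bound is unchanged. The lower bound $\min\{HK,(H/\kappa)\sqrt{SAH^3K}\}$ therefore survives full knowledge of the baseline's critic.

## F SEVERAL RESOURCES

*Proof of Theorem 7.* Rescale every budget to one. Put $B=H$, $\Psi=0$, $\varepsilon=H/N$, and $\Lambda=(\varepsilon/m)\{1,\dots,2mN\}^m$. Then $\iota\preceq m$.

For $\lambda\in\Lambda$, construct $\pi_\lambda$ as in Section 4, with priced cost $\langle\lambda,c(x)\rangle$ and the free policy as brake. The proofs of Lemmas 8–10 treat each price separately and take a union over $\Lambda$, so they apply unchanged, with $\sigma(\pi_\lambda)=0$. The cost $Y$ is now a nonnegative vector with $\langle\lambda,Y\rangle\le B'$.

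**Certificates.** Each segment starts with a pool containing only the free policy, for which $\underline G=0$ and $U=0$. Any other arm keeps a nondecreasing lower bound $\underline G$ on $\mathbb EG$ and nonincreasing upper bounds $U^{(i)}$ on $\mathbb EY_i$. These start at $0$ and $B'/\lambda_i$ and are updated as in (4), using the samples $G$ and $\lambda_iY_i$.

At most one arm will be created per episode. The certificates may therefore use $c_0\log(2mK/\delta)$ in place of $\iota$. We work on the good event of Appendix D, with an arm's width defined as
$$w=\big[\mathbb EG-\underline G+\langle\lambda,U-\mathbb EY\rangle\big]_+,$$
and with $z=w=0$ for the free policy.

**The price polytope.** In each segment let
$$\bar v=\min\Big\{H,\ \min_{\lambda\in\Lambda}\big(p\overline V_1^\lambda+\|\lambda\|_1\big)\Big\}.$$
Weak duality and optimism give $\bar v\ge V^\star$. For arms $j$ in the pool, define
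$$\phi_j(\nu)=\bar v+\varepsilon-\underline G_j-\langle\nu,\mathbf 1-U_j\rangle,\qquad \mathcal P=\{\nu\ge0:\phi_j(\nu)\ge0\text{ for all }j\}.$$
The polytope only shrinks within a segment, and the free arm confines it to $\|\nu\|_1\le2H$.

Linear programming duality gives $\nu^*\ge0$ with $V_r^\pi+\langle\nu^*,\mathbf 1-V_c^\pi\rangle\le V^\star$ for all $\pi$. The certificates are valid and $U_j\ge0$, so $\mathcal P$ contains $\nu^*+\{y\ge0:\|y\|_1\le\varepsilon\}$. Off the good event, if $\mathcal P$ ever has zero volume, the learner plays the free policy.

A *phase* starts with each segment, and before any episode at which the volume of $\mathcal P$ has fallen below $3/4$ of its value at the last phase start. Let $\mathcal P_0$ be the polytope at the phase start and $\nu_0$ its centroid. Round $\nu_0$ up to $\lambda\in\Lambda$, and add $\pi_\lambda$ to the pool as the *test arm* $j$, with fresh certificates. Its initial constraint is implied by that of the free arm, so $\mathcal P$ does not change. The two simplices above have volume ratio $(2N)^m$, so a segment has $O(m\ell)$ phases.

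**Deployment.** Before an episode, let $\theta=\max_{\mathcal P}\phi_j$. By linear programming duality there are weights $\gamma_i\ge0$ on the pool with
$$\phi_j(\nu)+\sum_i\gamma_i\phi_i(\nu)\le\theta\qquad\text{for all }\nu\ge0.$$
Put $\alpha=1/(1+\sum_i\gamma_i)$. Give arm $i$ probability $\alpha\gamma_i$, and give the test arm an additional $\alpha$. Letting a coordinate of $\nu$ tend to infinity shows that the mixed upper certificate is at most one in that coordinate. The mixture is therefore feasible. Taking $\nu=0$ shows that its reward gap is at most $\alpha\theta$.

We claim that $\theta\le10m[\phi_j(\nu_0)]_+$. Otherwise $\theta>0$ and $\phi_j$ is nonconstant. Contract $\mathcal P$ toward a maximizer of $\phi_j$ by the factor $1-1/(10m)$. Since $\phi_j\ge0$ on $\mathcal P$, the image lies in
$$\mathcal P_0\cap\{\phi_j\ge\theta/(10m)\}\subseteq\mathcal P_0\cap\{\phi_j>\phi_j(\nu_0)\}.$$
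Its volume is at least $0.9\cdot0.75\,\mathrm{vol}(\mathcal P_0)$. This contradicts the theorem of Grünbaum (1960) that a half-space bounded at the centroid contains at most a fraction $1-1/e<0.64$ of a convex body.

Since $\lambda\ge\nu_0$, $\|\lambda-\nu_0\|_1\le\varepsilon$, and $U_j\ge0$,
$$\phi_j(\nu_0)\le p\overline V_1^\lambda-\underline G_j+\langle\lambda,U_j\rangle+2\varepsilon=z_j+w_j+2\varepsilon.$$
The test arm is played with probability at least $\alpha$, and all $z$ and $w$ are nonnegative. Thus
$$V^\star-V_r^{\mu_k}\le10m\,\mathbb E_k(z_k+w_k)+20m\varepsilon.\tag{12}$$

**Summation.** The surplus calculation of Appendix D, with $\iota\preceq m$, gives
$$\mathcal T\preceq\sqrt{md(KH^2+H\mathcal T)}+mdH,$$
and hence $\mathcal T\preceq H\sqrt{mdK}+mdH$.

Because $\sum_i(\lambda_iY_i)^2\le B'^2$, the standard deviations of the variables $\lambda_iY_i$ sum to at most $\sqrt mB'$. An arm's width is therefore $\preceq mH$ initially, and $\preceq H\sqrt{m/n}+mH/n$ after $n\ge1$ executions. There are $\preceq md$ arms in total. Cauchy–Schwarz and Lemma 14 give
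$$\sum_k\mathbb E_kw_k\preceq mH\sqrt{dK}+m^2dH.$$
Summing (12) bounds the regret by $\widetilde O(m^2\sqrt{SAH^3K}+m^3SAH^2)$. Finally, $\min\{HK,m^3SAH^2\}\le m^{3/2}\sqrt{SAH^3K}$, which absorbs the second term. □
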